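# The Exact Cost of Expressivity in Quantum Kernel Bandit Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Tan and Jose (2026) argue that the $4^n$ features of an $n$-qubit fidelity kernel make bandit optimization slow, and they propose smaller surrogate kernels. We determine how much any method can gain when their circuit has $d\gg n$ Pauli rotations separated by Haar-random unitaries, and the actions form a full grid of $K$ angle vectors. For typical circuits, we find the optimal Bayesian regret on the time scale of learning, with its leading constant, at both low and high noise. We also show that the minimax regret is $\Theta(\sqrt{4^nT\log K})$ over a wide range of horizons. This exceeds the recent general lower bound for kernel bandits by a factor of order $\sqrt d$. Parallel results hold for local observables. The main tool is a new property of these circuits: every subset of the grid with at least $K^{\epsilon}$ points generates an approximate state design.

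## 1 Introduction

In a quantum kernel bandit, a learner chooses circuit parameters $x$ and observes a noisy value of $f^*(x)=\mathrm{Tr}[H\rho(x)]$ for an unknown observable $H$. Huang, Tan and Jose (2026), henceforth HTJ, bound the regret through the information gain, which scales as $4^n\log T$. They then lower the information gain by approximating the kernel, for example with linear projected quantum kernels (LPQKs), and pay for the resulting misspecification.

Upper bounds cannot show that $4^n$ is a real barrier. A learner needs only one good action, described by $\log_2K\ll4^n$ bits. It might narrow its search to a promising region in which the states span few dimensions. We show that a typical deep circuit has no large region of this kind. Our contributions are:

- **Expressivity of every large subset.** Every sufficiently spread distribution on the grid produces an approximate state design, even if it is chosen after seeing the circuit (Theorem 1).
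- **Exact regret.** No policy earns a constant fraction of the optimal reward in $o(4^n)$ rounds. On the scale where learning occurs, a batched greedy policy attains the optimal leading constant at low and high noise (Theorem 3).
- **Tight minimax rates.** The minimax regret is $\Theta(\sqrt{DT\log K})$, where $D$ is the dimension of the full or the local feature space (Corollary 1).
- **Exact value of truncation.** Keeping any fraction $\beta$ of the feature dimensions retains a fraction $\sqrt\beta$ of the optimal reward (Corollary 2).

**Related Works:** The closest lower bound is due to Ma and Scarlett (2026). For every nonconstant kernel they prove minimax regret $\Omega(\sigma\sqrt{Td_T})$, where the effective dimension $d_T$ is at most $4^n$ here. Lower bounds with a further factor $\sqrt{\log K}$ are known for specially constructed action sets (Li et al., 2019). Bayesian lower bounds for linear bandits treat the Euclidean sphere or ball, up to constants or logarithms (Rusmevichientong and Tsitsiklis, 2010; Zhu et al., 2026). For quadratic rewards, adaptivity can beat the rate suggested by counting parameters (Lattimore and Hao, 2021), so it must be controlled directly.

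Sim et al. (2019) measure expressivity by the moments of the fidelity under uniformly random parameters. Random circuits and products of a few random unitaries are known to give designs under independent choices (Harrow and Low, 2009; Hastings and Harrow, 2009). Theorem 1 holds for all spread distributions at once. Its reduction to small subsets follows the probabilistic argument for two-source extractors (Chor and Goldreich, 1988). The difficulty is that the $K$ states are far from independent.

Our analysis of the greedy policy uses the level counting of the random energy model (Derrida, 1981) and the replacement argument of Yaskov (2016). That diverse features make greedy play informative is known for contextual bandits (Bastani et al., 2021).

## 2 Problem Setting

### 2.1 Circuits and Actions

Put $N=2^n$. We take the circuit family of HTJ (their Eq. (4)) with Pauli generators:
$$|\psi(x)\rangle=W_{d+1}e^{-ix_dP_d/2}W_d\cdots e^{-ix_1P_1/2}W_1|0\rangle .$$
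The $P_j$ are arbitrary non-identity Pauli strings. The $W_j$ are independent Haar unitaries, drawn once and known to the learner. Write $\rho(x)=|\psi(x)\rangle\langle\psi(x)|$ and $\kappa_Q(x,y)=\mathrm{Tr}[\rho(x)\rho(y)]$.

The action set is the grid $\mathcal X=\{0,2\pi/m,\dots,2\pi(m-1)/m\}^d$, of size $K=m^d$. Limits are taken as $n\to\infty$, with
$$m\ge2\text{ fixed},\qquad d/n\to\infty,\qquad \log d=o(n).$$
We write $L=\sqrt{2\log K}$, with natural logarithms. For matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms.

### 2.2 Rewards and Regret

We consider two feature maps $\phi:\mathcal X\to\mathbb R^D$, both with $\|\phi(x)\|\le1$.

- **Full map.** Here $\phi(x)=\rho(x)$, viewed in the real space of Hermitian matrices, and $D=4^n$.
- **Local map.** Here $\phi(x)$ lists $\mathrm{Tr}[P\rho(x)]$ for the $D=\sum_{w=1}^b\binom nw3^w$ Pauli strings of weight $1,\dots,b$, divided by the largest norm of this vector over $\mathcal X$. Together with the constants, these features span the LPQK space of HTJ. For this map we assume $b=o(n)$ and $d=o(D)$.

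In round $t$ the learner plays $x_t$ and observes $f^*(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Its regret is $R_T=\sum_{t\le T}(\max_xf^*(x)-f^*(x_t))$.

In the Bayesian model, $f^*(x)=\langle\theta,\phi(x)\rangle$ with $\theta\sim\mathcal N(0,I_D)$. For the full map this is the prior $\mathrm{GP}(0,\kappa_Q)$, and $\theta$ is an observable of Hilbert–Schmidt norm about $2^n$.

The noise level $\sigma>0$ may depend on $n$. A random observable of norm about $B$, measured with noise $\sigma_0$, corresponds to $\sigma=2^n\sigma_0/B$. Observables of bounded operator norm with fixed noise therefore fall in the regime $\sigma\to\infty$.

## 3 From Expressivity to Regret

### 3.1 Every Large Set of Actions Is a Design

**Theorem 1.** *Fix an integer $k\ge1$ and $\epsilon>0$. With probability $1-o(1)$ over the circuit, every distribution $\nu$ on $\mathcal X$ with $\max_x\nu(x)\le K^{-\epsilon}$ satisfies*
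$$\big|N^k\,\mathbb E_{x,y\sim\nu}\,\kappa_Q(x,y)^k-k!\big|\le\epsilon ,$$
*where $x$ and $y$ are independent.*

See Appendix A for the proof. Haar-random states give the smallest possible moment, $(1+o(1))k!/N^k$. So the theorem says that every such $\nu$ yields an approximate $k$-design. The regret analysis needs only the following property.

**Theorem 2.** *For either feature map there is a sequence $\epsilon_n\to0$ such that the following holds with probability $1-o(1)$. For every symmetric $D\times D$ matrix $\Gamma$ with $\|\Gamma\|\le1$,*
$$\Big|\langle\phi(x),\Gamma\phi(x)\rangle-\frac{\operatorname{tr}\Gamma}{D}\Big|\le\epsilon_n\quad\text{for all but at most }K^{\epsilon_n}\text{ actions }x.\tag{1}$$

See Appendix B for the proof. We call a circuit *typical* if it satisfies (1). All later $o(1)$ terms are uniform over typical circuits.

Taking $\Gamma$ to be the posterior covariance shows what (1) means. Whatever the learner has done, nearly all actions have the same posterior variance.

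### 3.2 Optimal Bayesian Regret

**Batched greedy policy.** Divide the horizon into $J$ equal batches, up to rounding. At the start of each batch, list the $\lceil K^{1/J}\rceil$ actions with the largest posterior mean. During the batch, play independent uniform draws from this list.

Set $T_*=(1+\sigma^2)D$.

**Theorem 3.** *For a typical circuit and either feature map, $\mathbb E\max_xf^*(x)=(1+o(1))L$. Moreover:*

*(i) Uniformly over all policies, all $\sigma$ and all $t\ge0$,*
$$\mathbb Ef^*(x_{t+1})\le\Big(\sqrt{\frac{t}{\sigma^2D+\max(D,t)}}+o(1)\Big)L .$$

*(ii) Suppose $T/T_*\to s\in(0,\infty)$ and $(1+\sigma^2)^{-1}\to\lambda\in[0,1]$. The batched greedy policy satisfies*
$$\limsup_{J\to\infty}\limsup_{n\to\infty}\frac{\mathbb ER_T}{T_*L}\le\int_0^s\big(1-\sqrt{q_\lambda(r)}\big)\,dr,\qquad q_\lambda(r)=\frac{2r}{1+r+\sqrt{(1+r)^2-4\lambda r}} .$$

*(iii) The bounds match when $\lambda\in\{0,1\}$. With $s'=\min(s,1)$,*
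$$\frac{\inf_{\rm policies}\mathbb ER_T}{T_*L}\longrightarrow\begin{cases}s-\sqrt{s(1+s)}+\operatorname{arsinh}\sqrt s,&\sigma\to\infty,\\[2pt] s'-\tfrac23s'^{3/2},&\sigma\to0.\end{cases}$$

See Appendix C for the proof. Part (i) covers every surrogate kernel and every acquisition rule. For the full map, all of them have regret $(1-o(1))TL$ when $T=o(T_*)$, the same as blind play.

For fixed $\sigma$ and $s$, the GP-UCB bound quoted in HTJ's Theorem 1 is $O(T_*L)$. By (i), it can be improved only by a constant factor. At low noise and $s\ge1$, the optimal regret is $(\frac13+o(1))\,4^n\sqrt{2\log K}$.

### 3.3 Minimax Regret and Projected Kernels

Fix $B,\sigma>0$. Let $R_T^{\rm mm}$ be the minimax expected regret over observables with $\|H\|_2\le B$. For the local map, restrict $H$ to Pauli weight at most $b$.

**Corollary 1.** *With probability $1-o(1)$ over the circuit, for all $T\ge5\sigma^24^nD/B^2$,*
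$$R_T^{\rm mm}\ge0.69\,\sigma\sqrt{DT\log K}.$$
*If also $T\le K$, then $R_T^{\rm mm}=\Theta(\sqrt{DT\log K})$.*

Since $\log K=d\log m$, the regret grows with the number of rotations while the feature dimension stays fixed. For fixed $b\ge2$ and $d=\lfloor D/\log n\rfloor$, the lower bound is $\Omega(n^b\sqrt{T/\log n})$. Thus the factor $n^b$ in HTJ's bound for local observables (their Appendix C.5) is attained up to $\sqrt{\log n}$.

**Corollary 2.** *Take the full map, a typical circuit and the Bayesian model. Let $\Pi$ be any orthogonal projector of rank $\beta4^n$, possibly depending on the circuit. Put $f_\Pi(x)=\langle\Pi\theta,\phi(x)\rangle$, and let $x_\Pi$ maximize $f_\Pi$. Then*
$$\mathbb Ef^*(x_\Pi)=(\sqrt\beta+o(1))L,\qquad\mathbb E\|f^*-f_\Pi\|_\infty=(\sqrt{1-\beta}+o(1))L .$$

Both corollaries are proved in Appendix D. By Corollary 2, Pauli-weight truncation and the P-greedy projection are equally good at equal dimension. For truncation at any weight $b$, we have $\beta=\Pr[\mathrm{Bin}(n,3/4)\le b]$. Maximizing the exactly known truncation therefore earns $o(L)$ whenever $b/n$ stays below a constant smaller than $3/4$.

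For an observable uniform on the sphere of radius $B$, the expected truncation error is $B2^{-n}L(\sqrt{1-\beta}+o(1))$. When $\beta$ is bounded away from one, this is smaller than the bound in HTJ's Theorem 2(ii) by a factor of about $2^n/L$.

## 4 Conclusion

For typical deep circuits, the barrier identified by HTJ holds against every policy, because no large set of actions has low-dimensional features. The same fact makes a broad list of promising actions as informative as uniform exploration. This is why greedy play attains the optimal constant at low and high noise. Appendix E lists what remains open.

## A Proof of Theorem 1

Below, $c$ and $C$ denote positive absolute constants. We use the following inequality of Meckes and Meckes (2013). Let $F$ be a real function of independent Haar unitaries in $U(N)$ that is $\ell$-Lipschitz for the $\ell_2$-sum of Hilbert–Schmidt metrics. Then
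$$\Pr(|F-\mathbb EF|>t)\le2e^{-cNt^2/\ell^2}.\tag{2}$$

### A.1 An Expansion of the Overlaps

The products $U_j=W_j\cdots W_1$ are independent Haar unitaries. Hence the matrices $Q_j=U_j^\dagger P_jU_j$ are i.i.d. and centered. Each is a 2-Lipschitz function of $U_j$, so for fixed unit vectors $u,v$,
$$\Pr(|\langle u|Q_j|v\rangle|>t)\le4e^{-cNt^2}.\tag{3}$$

Put $u_j(x)=e^{-ix_jQ_j/2}\cdots e^{-ix_1Q_1/2}|0\rangle$, so that $\psi(x)=U_{d+1}u_d(x)$. For a pair $(x,y)$ define
$$a_j=\langle u_j(x)|u_j(y)\rangle,\qquad z_j=\langle u_{j-1}(x)|Q_j|u_{j-1}(y)\rangle,$$
$$\alpha_j=\prod_{l\le j}\cos\tfrac{x_l-y_l}2,\qquad w_j=\sin\tfrac{x_j-y_j}2\prod_{l>j}\cos\tfrac{x_l-y_l}2 .$$
Since $Q_j^2=I$, we have $a_j=a_{j-1}\cos\frac{x_j-y_j}2+iz_j\sin\frac{x_j-y_j}2$. Unrolling this recursion, and telescoping the sum of squares, gives
$$a_d=\alpha_d+i\sum_jw_jz_j,\qquad\sum_jw_j^2=1-\alpha_d^2.\tag{4}$$

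Let $\mathcal E$ be the event that $|z_j|\le d/\sqrt N$ for all $j,x,y$. Applying (3) conditionally on $Q_1,\dots,Q_{j-1}$ gives $\Pr(\mathcal E^c)\le4dK^2e^{-cd^2}=o(1)$. On $\mathcal E$, the recursion yields
$$|a_j-\alpha_j|\le d^2/\sqrt N\quad\text{for all }j,x,y.\tag{5}$$

### A.2 Separated Sets

Choose a positive integer $h=O(n)$ with $\cos^h(\pi/m)\le1/N$. Call a set *separated* if its points have pairwise Hamming distance greater than $2h+1$. A Hamming ball of radius $2h+1$ has $K_0=K^{o(1)}$ points, because $h=o(d)$. Distinct points of a separated set satisfy $|\alpha_d|\le1/N$ and $|w_j\alpha_{j-1}|\le1/N$.

**Lemma 1.** *If $S$ is separated and $|S|\le N$, then for all $j$ and all $x,y'\in\mathcal X$,*
$$\sum_{y\in S}|w_j(x,y)|\,|\alpha_{j-1}(y,y')|\le2 .$$

*Proof.* Form the string that agrees with $y'$ before position $j$ and with $x$ after it. The term for $y$ is at most $\cos^r(\pi/m)$, where $r$ counts the positions other than $j$ at which $y$ differs from this string. By separation, at most one $y$ has $r\le h$. That term is at most 1, and every other term is at most $1/N$. ∎

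### A.3 Concentration on One Separated Set

Fix a separated set $S$ of size $M=d^{8k+3}=N^{o(1)}$. Let $\varphi(z)=\min(|z|,3d^2)^{2k}$, whose Lipschitz constant is $\ell=O(d^{4k})$. On $\mathcal E$, (5) gives $(N\kappa_Q(x,y))^k=\varphi(\sqrt Na_d)$ for distinct $x,y\in S$.

**Linearization.** Let $A_j$ and $A_j^0$ be the $M\times M$ matrices with entries $a_j(x,y)$ and $\alpha_j(x,y)$. Both are Gram matrices of unit vectors, and $A_j^0$ is real. Put $\Lambda_j=(A_{j-1}^0)^{1/2}$.

The matrix with columns $u_{j-1}(x)$, $x\in S$, has a polar decomposition $V_jA_{j-1}^{1/2}$. The isometry $V_j$ can be chosen as a measurable function of $Q_1,\dots,Q_{j-1}$. By unitary invariance, the matrices $Y_j=V_j^\dagger Q_jV_j$ are i.i.d., each distributed as the upper-left $M\times M$ corner of $Q_1$.

The matrix with entries $z_j(x,y)$ equals $A_{j-1}^{1/2}Y_jA_{j-1}^{1/2}$. Define
$$\zeta(x,y)=\sqrt N\sum_jw_j(x,y)\,(\Lambda_jY_j\Lambda_j)_{xy},\qquad F=\frac1{M(M-1)}\sum_{x\ne y}\varphi(\zeta(x,y)).$$

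By (3) and a $1/4$-net of size $9^{2M}$, all $\|Y_j\|$ are at most $Md/\sqrt N$, except with probability at most $e^{-Md^2}$ for large $n$. On $\mathcal E$,
$$\|A_{j-1}^{1/2}-\Lambda_j\|\le\|A_{j-1}-A^0_{j-1}\|^{1/2}\le\sqrt M\,d\,N^{-1/4},$$
and both square roots have norm at most $\sqrt M$. On these two events, (4) gives $|\sqrt Na_d-i\zeta|\le N^{-1/4+o(1)}$. As $\ell=N^{o(1)}$, the average of $(N\kappa_Q)^k$ over distinct pairs in $S$ is then $F+o(1)$.

**The mean of $F$.** Write $Q=Q_1$. Fix $x\ne y$ and put $\alpha=\alpha_{j-1}(x,y)$. Columns $x$ and $y$ of $\Lambda_j$ are unit vectors with inner product $\alpha$. So $(\Lambda_jY_j\Lambda_j)_{xy}$ has the law of $\alpha Q_{11}+\sqrt{1-\alpha^2}\,Q_{12}$.

We have $(1+Q_{11})/2\sim\mathrm{Beta}(N/2,N/2)$. Given $Q_{11}$, the rest of the first row is uniform on the complex sphere of radius $\sqrt{1-Q_{11}^2}$. Thus $\sqrt N(Q_{11},Q_{12})$ is centered and converges in all moments to a pair of independent standard Gaussians, one real and one complex.

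Cumulants add over $j$, and $\sum_j|w_j|^p\le1$ for $p\ge2$. Hence the cumulants of $(\mathrm{Re}\,\zeta,\mathrm{Im}\,\zeta)$ of each fixed order $p\ge3$ are $o(1)$. Also,
$$\mathbb E\zeta=0,\qquad\mathbb E|\zeta|^2=\sum_jw_j^2+o(1)\to1,\qquad\mathbb E\zeta^2=\sum_jw_j^2\alpha_{j-1}^2+o(1)\to0 .$$
The moments of $\zeta$ therefore converge to those of a standard complex Gaussian, uniformly in the pair. It follows that $\mathbb EF=k!+o(1)$.

**The Lipschitz constant of $F$.** Perturb $Y_j$ by a matrix $\Delta$. Choose phases to obtain a matrix $\Omega$ with $|\Omega_{xy}|=|w_j(x,y)|$ and
$$\sum_{x,y}|w_j(x,y)|\,|(\Lambda_j\Delta\Lambda_j)_{xy}|=\sum_{x,y}\Omega_{xy}(\Lambda_j\Delta\Lambda_j)_{xy}\le\|\Lambda_j\Omega\Lambda_j\|_2\|\Delta\|_2 .$$
Let bars denote entrywise absolute values. The matrix $|\Omega|$ is symmetric, and by Lemma 1 every entry of $|\Omega||A^0_{j-1}|$ is at most 2. Therefore
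$$\|\Lambda_j\Omega\Lambda_j\|_2^2=\mathrm{Tr}[\Omega A_{j-1}^0\Omega^\dagger A_{j-1}^0]\le\mathrm{Tr}\big[(|\Omega||A^0_{j-1}|)^2\big]\le4M^2 .$$
Summing over $j$ shows that $F$ has the law of a function of $d$ Haar unitaries with Lipschitz constant $4\ell\sqrt{dN}/(M-1)$. By (2),
$$\Pr(|F-\mathbb EF|>\epsilon/4)\le2\exp\Big(-\frac{c\epsilon^2M^2}{d\ell^2}\Big)\le2e^{-c_k\epsilon^2Md^2},$$
where $c_k>0$ depends only on $k$.

### A.4 From Separated Sets to Distributions

There are at most $K^M=e^{Md\log m}$ choices of $S$. By a union bound, with probability $1-o(1)$ every separated $M$-set has pair average of $(N\kappa_Q)^k$ within $\epsilon/2$ of $k!$.

Fix such a circuit and draw $M$ independent points from $\nu$. Their pair average has expectation $N^k\mathbb E\kappa_Q^k$ and lies in $[0,N^k]$. They form a separated $M$-set except with probability at most $M^2K_0K^{-\epsilon}$. Since $N^kM^2K_0=K^{o(1)}$, the exception contributes $o(1)$. ∎

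## B Proof of Theorem 2

It suffices to show that, on every set of actions larger than some threshold $K^{o(1)}$, the deviation in (1) cannot be everywhere above $\epsilon_n$ or everywhere below $-\epsilon_n$. We may enlarge $\epsilon_n$, as long as it tends to zero.

### B.1 The Full Map

Apply Theorem 1 for $k=1,2$, with $\epsilon$ tending to zero slowly. Let $\nu$ be uniform on at least $K^\epsilon$ actions. Let $C_\nu$ be the second-moment matrix of the vector $\rho(x)-I/N\in\mathbb R^D$ under $\nu$. Then $\operatorname{tr}C_\nu=1-1/N$ and
$$D\|C_\nu\|_2^2=N^2\,\mathbb E(\kappa_Q-1/N)^2\le1+3\epsilon .$$
Consequently
$$\|C_\nu-I_D/D\|_1^2\le D\|C_\nu-I_D/D\|_2^2\le3\epsilon+2/N .$$
Restoring the term $I/N$ changes each quadratic form by at most $2/\sqrt N$. So the deviation in (1) has $\nu$-average $o(1)$, uniformly in $\nu$ and $\Gamma$. ∎

### B.2 The Local Map

Here $D=N^{o(1)}$, since $b=o(n)$. Fix a separated set $S$ of size $M\in\{1,D^2\}$.

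**Gaussian coupling.** Let $G$ be an $N\times M$ matrix of independent complex Gaussians of variance $1/N$, independent of the $Q_j$. Write $g_x$ for its columns. Since $U_{d+1}$ is Haar, the matrix with columns $\psi(x)$, $x\in S$, can be realized as $G(G^\dagger G)^{-1/2}A_d^{1/2}$.

Let $\mathcal G$ be the event that $\|G^\dagger G-I\|\le N^{-1/3}$ and that $\|G^\dagger PG\|\le N^{-1/3}$ for all non-identity Pauli strings $P$. Bernstein's inequality and a $1/4$-net give
$$\Pr(\mathcal G^c)\le2\cdot4^n9^{2M}e^{-cN^{1/3}}=o(K^{-M}).$$

Define the $M\times D$ matrix $Z_{xP}=\sqrt N\,g_x^\dagger Pg_x$. On $\mathcal E\cap\mathcal G$, the matrix $(G^\dagger G)^{-1/2}A_d^{1/2}$ is within $O(N^{-1/3})$ of the identity. Hence
$$\sqrt N\,\mathrm{Tr}[P\rho(x)]=Z_{xP}+O(N^{-1/6}).\tag{6}$$
The rows of $Z$ are i.i.d. with second-moment matrix $I_D$, and the entries have bounded fourth moments.

**Concentration.** On $\mathcal G$, the Gram matrix of the $D$ vectors $Pg_x$ has norm at most $1+DN^{-1/3}\le2$. Together with the identity
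$$g^\dagger Pg-g'^\dagger Pg'=(g-g')^\dagger Pg+g'^\dagger P(g-g'),$$
this shows that $G\mapsto Z$ is $3\sqrt N$-Lipschitz on $\mathcal G$.

Let $F\ge0$ be a 1-Lipschitz function of $Z$, and extend $F(Z)$ from $\mathcal G$ to a $3\sqrt N$-Lipschitz function $\tilde F$ of $G$. Gaussian concentration makes $\tilde F$ sub-Gaussian with an absolute constant. In particular, $\Pr(\mathcal G)\,\mathbb E\tilde F\le\mathbb EF+C$. Therefore
$$\Pr\big(\mathcal G\cap\{F>(1+o(1))\mathbb EF+C+t\}\big)\le e^{-ct^2}.\tag{7}$$
Because $d=o(D)$, we can choose $t=o(\sqrt{MD})$ with $K^Me^{-ct^2}\to0$. We apply (7) twice, each time with a union bound over $S$.

**Norms.** Take $M=1$ and $F=\|Z\|_2$, so that $\mathbb EF\le\sqrt D$. By (6), the vector $\tilde\phi(x)=\sqrt{N/D}\,(\mathrm{Tr}[P\rho(x)])_P$ has norm at most $1+o(1)$ for every $x$.

**Isotropy.** Take $M=D^2$, and let $F$ be the Hilbert–Schmidt distance from $Z$ to $\{O:O^\top O=MI\}$. In terms of the singular values $s_i$ of $Z$,
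$$F^2=\sum_i(s_i-\sqrt M)^2\le\|Z^\top Z-MI\|_2^2/M .$$
Thus $\mathbb EF^2\le CD^2$, and (7) gives $F=o(\sqrt{MD})$. It follows that
$$\|Z^\top Z-MI\|_1\le F(2\sqrt{MD}+F)=o(MD).$$
By (6), the average of $\langle\tilde\phi,\Gamma\tilde\phi\rangle$ over every separated $M$-set is $\operatorname{tr}\Gamma/D+o(1)$, uniformly in $\Gamma$.

Taking $\Gamma=I$ shows that $\max_x\|\tilde\phi(x)\|=1+o(1)$. Hence
$$\phi=(1+o(1))\tilde\phi.\tag{8}$$
Every set of $MK_0=K^{o(1)}$ actions contains a separated $M$-set, by greedy selection. This proves (1). ∎

## C Proof of Theorem 3

This appendix uses only (1), the bound $\|\phi\|\le1$, and $K,D\to\infty$.

### C.1 Gaussian Maxima

**Lemma 2.** *Let $g\sim\mathcal N(0,\Delta)$ with $0\preceq\Delta\preceq I$. Put $p=\operatorname{tr}\Delta/D$ and $X(x)=\langle g,\phi(x)\rangle$. The following hold uniformly in $\Delta$ and $S$.*

*(a) Fix $0<a'<a\le1$ and $\delta>0$, and let $|S|\ge K^a$. With probability $1-o(1)$, at least $K^{a'}$ points of $S$ satisfy $X(x)\ge(\sqrt{p(a-a')}-\delta)L$.*

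*(b) Both $\mathbb E\max X$ and $\mathbb E\max|X|$ equal $(\sqrt p+o(1))L$.*

*Proof.* (a) Delete the at most $K^{\epsilon_n}$ points with variance below $p-\epsilon_n$. For each $y$, apply (1) to $\Gamma=\Delta\phi(y)\phi(y)^\top\Delta$, whose trace is at most 1. This shows that all but $K^{\epsilon_n}$ points have covariance at most $\eta=\sqrt{\epsilon_n+1/D}$ with $y$.

Greedy selection now gives $K^{a-o(1)}$ points with pairwise covariances at most $\eta$. From these, form $2\lceil K^{a'}\rceil$ disjoint groups of size $K^{a-a'-o(1)}$. Within a group, increments have variance at least $2(p-\epsilon_n-\eta)_+$.

The Sudakov–Fernique comparison with independent Gaussians shows that each group has expected maximum at least $(\sqrt{p(a-a')}-o(1))L$. Each maximum has variance at most 1, so it falls below the claimed level with probability $o(1)$. By Markov's inequality, at least half of the groups reach that level with probability $1-o(1)$.

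(b) For the lower bound, use one such group with $a=1$, and let $a'\downarrow0$. For the upper bound, treat the exceptional points in (1) separately:
$$\mathbb E\max|X|\le\sqrt{2(p+\epsilon_n)\log(2K)}+\sqrt{2\log(2K^{\epsilon_n})}.\qquad∎$$

Taking $\Delta=I$ gives $\mathbb E\max f^*=(1+o(1))L$.

### C.2 Proof of Part (i)

Condition on the learner's internal randomness. After $t$ rounds the posterior is $\mathcal N(\hat\theta_t,I-\Gamma_t)$, where
$$\Gamma_t=I-\Big(I+\sigma^{-2}\sum_{r\le t}\phi(x_r)\phi(x_r)^\top\Big)^{-1}.$$
The sum inside has trace at most $t$ and rank at most $\min(t,D)$. Concavity of $u\mapsto u/(u+\sigma^2)$ therefore gives
$$\frac{\operatorname{tr}\Gamma_t}D\le\bar q:=\frac t{\sigma^2D+\max(D,t)}.\tag{9}$$

Sequential Gaussian conditioning gives $\hat\theta_t=\sum_{r\le t}\xi_re_r$ and $\Gamma_t=\sum_{r\le t}e_re_r^\top$, where
$$e_r=\frac{(I-\Gamma_{r-1})\phi(x_r)}{\sqrt{\sigma^2+\langle\phi(x_r),(I-\Gamma_{r-1})\phi(x_r)\rangle}}.$$
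Here $e_r$ is determined before observation $r$, and $\xi_r$ is standard normal given the past. So $\mu_t(x)=\langle\hat\theta_t,\phi(x)\rangle$ is a martingale with conditionally Gaussian increments. Its predictable variation is $v_t(x)=\langle\phi(x),\Gamma_t\phi(x)\rangle\le1$.

Split $\mu_t(x)=\mu'(x)+\mu''(x)$, where $\mu'(x)$ collects the increments at rounds $r$ with $v_r(x)\le\bar q+\epsilon_n$. This rule is predictable. The variation of $\mu'(x)$ is at most $\bar q+\epsilon_n$, so
$$\mathbb E\max_x\mu'(x)\le\sqrt{\bar q+\epsilon_n}\,L .$$

Let $v''(x)\le1$ be the variation of $\mu''(x)$. Both $\mu''$ and $v''$ vanish outside the random set $E=\{x:v_t(x)>\bar q+\epsilon_n\}$. By (1) and (9), $|E|\le K^{\epsilon_n}$ on every path.

For $u>0$, each variable $\exp(u\mu''(x)-u^2v''(x)/2)-1$ has mean zero and vanishes when $x\notin E$. Summing over all $x$ gives
$$\mathbb E\sum_{x\in E}e^{u\mu''(x)-u^2v''(x)/2}=\mathbb E|E|\le K^{\epsilon_n}.$$
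Hence $\mathbb Ee^{u\max\mu''}\le2K^{\epsilon_n}e^{u^2/2}$. Applying Jensen's inequality and optimizing over $u$ gives $\mathbb E\max\mu''\le\sqrt{2\log(2K^{\epsilon_n})}=o(L)$.

Finally, $\mathbb Ef^*(x_{t+1})=\mathbb E\mu_t(x_{t+1})\le\mathbb E\max\mu'+\mathbb E\max\mu''$. ∎

### C.3 Proof of Part (ii)

Fix $J\ge3$, and let batch $l$ end at $t_l=\lfloor lT/J\rfloor$.

**Lemma 3.** *Under the batched greedy policy, if $t\le T$ and $t/T_*\to r>0$, then $\operatorname{tr}\Gamma_t/D\to q_\lambda(r)$ in probability.*

*Proof.* For $z>0$, put
$$q^{(z)}(v_1,\dots,v_t)=1-\frac1D\operatorname{tr}\Big(I+z^{-1}\sum_iv_iv_i^\top\Big)^{-1}.$$
Then $\operatorname{tr}\Gamma_t/D$ is $q^{(\sigma^2)}$ evaluated at the played features.

Replace the played features, from last to first, by independent $\mathcal N(0,I/D)$ vectors. Consider position $i$, and let $\Sigma$ be the inverse matrix formed from all the other vectors. By the Sherman–Morrison formula, inserting $v$ at this position raises $Dq^{(z)}$ by
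$$\frac{\langle v,\Sigma^2v\rangle}{z+\langle v,\Sigma v\rangle}.$$

Given $\Sigma$ and the past, $x_i$ is uniform on at least $K^{1/J}$ actions. By (1), for $v=\phi(x_i)$ the two quadratic forms differ from $\operatorname{tr}\Sigma^2/D$ and $\operatorname{tr}\Sigma/D$ by $o(1)$ in mean absolute value. The same holds for Gaussian $v$, since their variances are then at most $2/D$.

On the convex set $0\le a\le a'$, the map $(a,a')\mapsto a/(z+a')$ has partial derivatives bounded by $1/z$. So the $t$ replacements change $q^{(z)}$ by $o(t/(zD))$ in $L^1$. This is $o(1)$ whenever $z/(1+\sigma^2)$ is bounded away from zero.

For Gaussian vectors with $t/D\to\tau$ and $z$ fixed, the theorem of Marchenko and Pastur (1967) says that $q^{(z)}$ tends to the root in $(0,1)$ of $q(z+1-q)=\tau(1-q)$. There are three cases.

- If $0<\lambda<1$, take $z=\sigma^2\to(1-\lambda)/\lambda$ and $\tau=r/\lambda$. The equation becomes $q(1-\lambda q)=r(1-q)$, whose root is $q_\lambda(r)$.
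- If $\lambda=0$, take $z=\sigma^2$. Then $t/D\to\infty$ and $z^{-1}\sum_iv_iv_i^\top-rI\to0$ in operator norm. The limit is $r/(1+r)=q_0(r)$.
- If $\lambda=1$, use $q^{(\sigma^2)}\ge q^{(z)}$ for fixed $z$ and large $n$, and let $z\downarrow0$. This gives the lower bound $\min(r,1)=q_1(r)$. Inequality (9) gives the matching upper bound. ∎

**Counting good actions.** Put $p_l=q_\lambda(sl/J)$ and fix $1\le i<J$. Define
$$a_l=1-\Big(1-\frac2J\Big)\frac{p_l}{p_i}-\frac l{J^2},\qquad0\le l\le i .$$
These numbers decrease strictly from $a_0=1$ to $a_i>1/J$.

Condition on the history before batch $l$ and on the actions of that batch. The increment $\hat\theta_{t_l}-\hat\theta_{t_{l-1}}$ is then a centered Gaussian with covariance $\Gamma_{t_l}-\Gamma_{t_{l-1}}$. By Lemma 3, the normalized trace of this covariance tends to $p_l-p_{l-1}$ in probability.

Starting from $S_0=\mathcal X$, apply Lemma 2(a) once per batch. With probability $1-o(1)$, this produces nested sets $S_l$ with $|S_l|\ge K^{a_l}$ on which
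$$\mu_{t_l}-\mu_{t_{l-1}}\ge\Big((p_l-p_{l-1})\sqrt{\frac{1-2/J}{p_i}}-o(1)\Big)L .$$
Summing over $l\le i$ gives $\mu_{t_i}\ge(\sqrt{(1-2/J)p_i}-o(1))L$ on $S_i$. Since $|S_i|\ge\lceil K^{1/J}\rceil$, the same bound holds on the list used in batch $i+1$.

The failure event costs $o(L)$ in expectation, because $\mathbb E\max\mu_{t_i}^2\le\mathbb E\max(f^*)^2=O(L^2)$. Each round of batch $i+1$ therefore has expected reward at least $(\sqrt{(1-2/J)p_i}-o(1))L$. The first batch has expected reward zero.

Summing over the batches gives a Riemann sum, and letting $J\to\infty$ proves (ii). ∎

### C.4 Proof of Part (iii)

Summing (i) over $t<T$ shows that, uniformly over policies,
$$\frac{\mathbb ER_T}{T_*L}\ge\int_0^s\Big(1-\sqrt{\frac r{1-\lambda+\max(\lambda,r)}}\Big)dr-o(1).$$
The fraction equals $q_\lambda(r)$ when $\lambda\in\{0,1\}$. Evaluating the two integrals gives (iii). ∎

## D Proofs of the Corollaries

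**Corollary 1.** Draw $\theta\sim\mathcal N(0,\tau^2I)$ with $\tau^2=2\sigma^2D/T$. After dividing rewards by $\tau$, the noise variance is $T/(2D)\to\infty$, and $T/T_*\to2$. By Theorem 3(iii), every policy has Bayesian regret at least
$$\tfrac12\tau LT\big(2-\sqrt6+\operatorname{arsinh}\sqrt2-o(1)\big)=(0.696\ldots-o(1))\,\sigma\sqrt{DT\log K}.$$

The reward is $\mathrm{Tr}[H\rho(x)]$ for an observable with $\|H\|_2^2=(1+o(1))4^n\|\theta\|^2/D$. This is immediate for the full map and follows from (8) for the local map. With probability $1-o(1)$ we have $\|\theta\|^2\le2\tau^2D$, and then
$$\|H\|_2^2\le(4+o(1))\sigma^24^nD/T\le B^2 .$$
Since $R_T\le2T\max|f^*|$, the Cauchy–Schwarz inequality shows that the remaining event contributes $o(\tau LT)$. This proves the lower bound.

For the upper bound, consider $K$ actions with bounded mean rewards that are linear in $D'$ features, observed with sub-Gaussian noise. Phased elimination then has expected regret $O(\sqrt{D'T\log(KT)})$ (Lattimore et al., 2020). Apply this with $D'\le D+1$. ∎

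**Corollary 2.** Apply Lemma 2(b) with $\Delta=\Pi$ and with $\Delta=I-\Pi$. The residual $f^*-f_\Pi$ is centered and independent of $f_\Pi$, so $\mathbb Ef^*(x_\Pi)=\mathbb E\max f_\Pi$. ∎

## E Limitations and Future Directions

- **Intermediate noise.** For $0<\lambda<1$ we determine the order of the Bayesian regret but not its constant. The open question is whether a chosen sequence of queries can have a better spectrum than the Marchenko–Pastur law.
- **Shallow or local circuits.** We need $d/n\to\infty$ and global Haar unitaries. The results do not cover the small experiments of HTJ or circuits built from local gates.
- **Intermediate Pauli weight.** Corollary 2 covers every truncation level. The regret results for observables that are themselves local require $b=o(n)$ and $d=o(D)$.
- **Computation and noise model.** The greedy policy ranks all $K$ actions, so it is not computationally efficient. As in HTJ, the noise is Gaussian and kernel values are exact.
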